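# The Exact Privacy Price of Staleness in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning (AFL), edge servers deliver noisy gradients in a random order that their peers do not see. This resembles client subsampling, which amplifies differential privacy. However, every gradient is computed at the model returned after its sender's previous update, so staleness links each sender's messages and the subsampling theorems do not apply. We determine what this link costs when arrivals are independent and the number of edge servers is large. For arbitrary losses and any $\varepsilon$-locally private randomizer, staleness multiplies the Gaussian differential privacy parameter of the whole model trajectory by at most $1+\tanh(\varepsilon/2)$. Randomized response attains this factor for every $\varepsilon$. The factor disappears if the Cloud server replies just before applying a gradient instead of just after. The resulting guarantee is asymptotically optimal for every randomizer.

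## 1 Introduction

Federated learning trains a common model on data that remain at the edge of a network. Since edge servers differ in speed, asynchronous federated learning (AFL) lets the Cloud server apply each gradient on arrival and return the new model to its sender. By the time that sender's next gradient arrives, the model has moved and the gradient is stale.

Models can disclose training data. Li, Yang, Ren and Zhao [1] therefore proposed two AFL algorithms with differential privacy (DP), AUDP and MAPA, in which each edge server perturbs a bounded mini-batch gradient. They consider two adversaries: the Cloud server, which receives gradients, and curious edge servers, which receive models. Both are covered by one per-message guarantee, and the total cost is left to composition.

Nonetheless, a curious edge server does not see who sent each gradient. If gradients were fresh, random arrivals from $K$ edge servers would amount to subsampling and would improve on composition by a factor of order $\sqrt K$. With stale gradients, every message may refer to its sender's previous message, and each sender takes part many times. This raises the following question: *how much of the amplification survives staleness?*

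Our contributions are as follows. The numbers $\chi$ and $\theta$ are the $\chi^2$-type and total variation diameters of the local randomizer, defined in Eq. (1).

1. We prove that, for an edge server with arrival probability $p$, the trajectory of $T$ models is asymptotically $\mu$-Gaussian DP with
$$\mu=(1+\theta)\,p\chi\sqrt T,\qquad \theta\le\tanh(\varepsilon/2)$$
(Theorem 2). The parameter for fresh gradients is $p\chi\sqrt T$. The result protects the server's entire dataset and needs neither convexity nor smoothness.
2. We show that binary randomized response attains this bound for every $\varepsilon$ (Theorem 4). A subsampling accountant applied to AFL can thus understate $\mu$ by a factor arbitrarily close to 2, and no more.
3. We show that exchanging two lines of the Cloud server's algorithm restores $\mu=p\chi\sqrt T$, at the cost of one extra unit of staleness (Theorem 3).
4. For the noise of [1] in dimension $d\to\infty$, we obtain the sharp value $\mu=\varepsilon p\sqrt{T/d}$ (Theorem 5).

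Section 2 discusses earlier work, and Sections 3 and 4 give the system and privacy models. Section 5 proves a baseline bound for finite systems. Section 6 states the main results, Section 7 evaluates their tightness, and Section 8 concludes.

## 2 Related Work

Privacy analyses of AFL usually compose over each participant's messages [1], [2], sometimes using sampling within the local dataset [3]. They gain nothing from the presence of other participants. FedBuff [4] relies on secure aggregation and central noise, and avoids amplification by sampling because the server does not control participation. We assume random arrivals and study the obstacle that remains, namely staleness.

For fresh gradients, amplification by sampling is standard [5]. Its Gaussian limit, with a $\chi^2$ constant, is due to Dong, Roth and Su [6] and Bu et al. [7]. The closest protocol to ours is that of random check-ins [8]. There, however, a client receives the current model at its slot and computes on it immediately. Random waiting times are analyzed in [9] for devices that participate at most once. Cyffers and Bellet [10] obtain amplification against peers for smooth convex losses, again with gradients evaluated at the current model.

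Amplification by shuffling [11] also exploits anonymity, and asymptotic constants for a single shuffle are studied in [12], [13]. These analyses do not let a message depend on the hidden position of its sender's previous message. Our Lemma 2 adapts the privacy blanket of Balle et al. [14] and the clones of Feldman, McMillan and Talwar [15]. That idea alone loses a factor $e^{O(\varepsilon)}$.

In this paper, we obtain the exact factor by transferring a perturbation from one edge server to all the others and cancelling its effect on their next messages.

## 3 System Models and Problem Statement

### 3.1 Local Randomizer

The edge servers use a common randomizer with a standard Borel output space. It is $\varepsilon$-locally private: the output laws of any two inputs are within a factor $e^\varepsilon$ of each other.

Fix one output law $\nu$. Let $\mathcal Q$ be the set of output densities with respect to $\nu$, allowing random inputs. Then $\mathcal Q$ is convex and contains the constant $1$. With $c=e^{-\varepsilon}$, every $q\in\mathcal Q$ satisfies $c\le q\le 1/c$. Define
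$$\|f\|_{\mathcal Q}^2=\sup_{q\in\mathcal Q}\int\frac{f^2}{q}\,d\nu,\qquad \chi=\sup_{q,q'\in\mathcal Q}\|q-q'\|_{\mathcal Q},\qquad \theta=\sup_{q,q'\in\mathcal Q}\frac12\int|q-q'|\,d\nu. \tag{1}$$
We have $\|f\|_{L^2(\nu)}\le\|f\|_{\mathcal Q}\le c^{-1/2}\|f\|_{L^2(\nu)}$, so $2\theta\le\chi\le c^{-3/2}$. Applying local privacy to an event and its complement gives $\theta\le\tanh(\varepsilon/2)$.

### 3.2 Asynchronous Updates

At slot $t=1,\dots,T$, edge server $k_t$ delivers a message $y_t$. The Cloud server computes $x_{t+1}$ from $y_1,\dots,y_t$, for example as $x_t-\gamma_ty_t$, and returns it to that server. We call $k_t$ the *label* of the slot.

Let $s_k(t)$ be the last slot before $t$ with label $k$, or $0$ if there is none. The staleness of server $k$ is $\tau_k(t)=t-1-s_k(t)$.

**Assumption 1.** The protocol has the following properties.

- (Random arrivals) The labels are independent of each other and of all local randomness, with $\Pr(k_t=k)=p_k$.
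- (Stale computation) For each $k$ and $s\ge0$, there is a density $q_{k,s}\in\mathcal Q$ that depends measurably on $y_1,\dots,y_s$. Given the past and $k_t=k$, the message $y_t$ has density $q_{k,s_k(t)}$.

The first property holds for independent exponential work times, as in [16], with server-dependent rates. The second holds whenever a server randomizes a function of its data, its last received model and a new mini-batch. The losses are arbitrary and may differ between servers.

### 3.3 Adversary Model

The adversary sees the *transcript* $(y_1,\dots,y_T)$, and hence every model. It does not see the labels or the staleness values. The protected server is server 1, and we write $p=p_1$. The Cloud server knows the labels, so only the local guarantee applies against it.

A coalition of curious edge servers also knows its own slots, data and randomness. Conditioned on these, its messages are fixed functions of earlier messages. The remaining servers then satisfy Assumption 1 with renormalized probabilities and at most $T$ slots. We therefore let $K$ count only the servers outside the coalition. Servers that use a different randomizer can be counted in the coalition.

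## 4 Differential Privacy

Two protocols are *adjacent* if they differ only in the densities $q_{1,s}$. This allows any change to the dataset of server 1. Their transcript laws are denoted by $P$ and $P'$.

**Definition 1.** The transcript is $(\varepsilon',\delta)$-DP if $P(E)\le e^{\varepsilon'}P'(E)+\delta$ for all adjacent protocols and all events $E$.

Let $\Phi$ be the standard normal distribution function, and put $\Gamma_\mu(x)=\Phi(\Phi^{-1}(x)+\mu)$. This function is concave and increasing on $[0,1]$.

**Definition 2.** A sequence of systems with $K\to\infty$ is *asymptotically $\mu$-GDP*, where $\mu=\mu_K$, if
$$P(E)\le\Gamma_\mu(P'(E))+o(1)$$
uniformly over adjacent protocols and events.

Without the error term, this is Gaussian DP [6]: the two datasets are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$. We use the following criterion, which combines Lindeberg's replacement method with a standard Gaussian differential inequality.

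**Lemma 1.** Let $\mu$ be bounded. Let $P_\lambda$, $0\le\lambda\le1$, be laws whose transcript marginals at $\lambda=0$ and $\lambda=1$ are $P'$ and $P$. Suppose that, uniformly in $\lambda$, the protocols and the transcript event $E$,
$$\frac{d}{d\lambda}P_\lambda(E)\le\mathbb E_\lambda[1_EM_\lambda]+o(1).$$
Here $M_\lambda$ is a sum of $T$ martingale differences under $P_\lambda$, each with absolute value at most $\kappa$ and conditional variance at most $\sigma^2$. If $\kappa,\sigma\to0$ and $\sigma\sqrt T\le\mu+o(1)$, then the transcript is asymptotically $\mu$-GDP.

*Proof.* See Appendix A.1. ∎

## 5 Baseline Analysis with Blank Servers

A *blank server* always sends a new sample from $\nu$, so it has no state. We first show that a group of stale servers can supply one.

Let $\mathcal S\subseteq\{2,\dots,K\}$ have total arrival probability $p_{\mathcal S}$. A *reduced protocol* is a $T$-slot protocol satisfying Assumption 1 in which $\mathcal S$ is replaced by one blank server. Its arrival probabilities are proportional to $p_k$ for $k\notin\mathcal S$, and to $c^2p_{\mathcal S}/2$ for the blank server.

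**Lemma 2.** Let $f\ge0$ be concave and nondecreasing on $[0,1]$. If all adjacent reduced protocols satisfy $P(E)\le f(P'(E))$ for all $E$, then the original protocols satisfy
$$P(E)\le f(P'(E))+\beta,\qquad \beta=T\exp\Big(-\frac{c\,p_{\mathcal S}}{8\max_kp_k}\Big).$$
The same holds within the class of protocols in which $q_{k,s}$ depends only on $y_1,\dots,y_{s-1}$.

*Proof.* See Appendix A.2. ∎

**Theorem 1.** Let Assumption 1 hold. Put $a=p/(p+c^2(1-p)/2)$, and take $\beta$ as above with $p_{\mathcal S}=1-p$. For every $\delta\in(0,1)$, the transcript is $(\varepsilon',\delta+\beta)$-DP with
$$\varepsilon'=Ta^2\chi^2+a\chi\sqrt{2T\ln(1/\delta)}+a(e^{2\varepsilon}-1)\ln(1/\delta).$$

*Proof.* Apply Lemma 2 with $\mathcal S=\{2,\dots,K\}$. In adjacent reduced protocols, the densities of $y_t$ given earlier messages are $h=1-a+a\bar q$ and $h'=1-a+a\bar q'$. The posterior means $\bar q,\bar q'$ lie in $\mathcal Q$, so
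$$\int\frac{(h-h')^2}{h'}\,d\nu\le a^2\chi^2.$$

Let $Z_t=\ln(h/h')(y_t)$. Then $Z_t\le B:=a(e^{2\varepsilon}-1)$. Under $P$, its conditional mean lies in $[0,a^2\chi^2]$. Its conditional second moment is at most $a^2\chi^2$, because $x\ln^2x\le(x-1)^2$.

Freedman's inequality [17] states that a martingale with increments at most $B$ and total conditional variance at most $v$ exceeds $\sqrt{2v\ln(1/\delta)}+B\ln(1/\delta)$ with probability at most $\delta$. Hence the privacy loss $\sum_tZ_t$ exceeds $\varepsilon'$ with probability at most $\delta$. ∎

**Remark 1.** For equal speeds, $\varepsilon\le1$ and $T\ge\ln(1/\delta)$, this gives $\varepsilon'=O(\varepsilon\sqrt{T\ln(1/\delta)}/K)$ whenever that expression is bounded. Advanced composition over the roughly $T/K$ messages of server 1 is larger by a factor of order $\sqrt K$.

## 6 The Price of Staleness and Its Removal

We now identify the leading constant. Put
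$$\mu_0=p\chi\sqrt T.$$

**Assumption 2.** As $K\to\infty$, we have $p_k=K^{-1+o(1)}$ uniformly in $k$, $\varepsilon=o(\ln K)$, $\ln T\le\sqrt K$, and $\mu_0=O(1)$. The randomizer may depend on $K$.

### 6.1 Basic Idea

Suppose first that gradients are fresh. Given the earlier messages, the density of $y_t$ then lies in $\mathcal Q$, and changing the data of server 1 changes it by $p(q-q')$. Interpolating linearly gives a score martingale with conditional variances at most $p^2\chi^2$. Lemma 1 then yields the known parameter $\mu_0$.

With stale gradients, the informal picture is as follows. The other servers can imitate the change in server 1 by tilting their own messages by $p(q-q')$, at cost $p\chi$. However, a server that sends a tilted message reads it back in the returned model, and its next message changes too. The tilt moves probability at most $p\theta$, and each unit of moved probability changes the next density by at most $\chi$. Cancelling this second effect therefore costs at most $p\theta\chi$.

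The proof must also handle the state of server 1 and the fluctuations of the staleness. It does so with three blank servers obtained from $o(K)$ real ones.

### 6.2 Privacy of the Asynchronous Protocol

**Theorem 2.** Under Assumptions 1 and 2, the transcript is asymptotically $(1+\theta)\mu_0$-GDP.

*Proof.* See Appendix A.3. ∎

**Remark 2.** For a fixed randomizer and equal speeds, Assumption 2 allows $T$ of order $K^2$, so each server sends of order $K$ linked messages. The error in Theorem 2 is additive. For very small $\delta$, Theorem 1 should be used instead.

### 6.3 The Reply-First Algorithm

The second cost in Section 6.1 arises because a server reads its own message. The Cloud server can prevent this by exchanging lines 11 and 12 of its procedure in [1, Algorithm 1].

> **Algorithm 1: Reply-first AFL (Cloud server).** For $t=1,\dots,T$:
> 1. Receive $y_t$ from server $k_t$.
> 2. Send the current model $x_t$ to server $k_t$.
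> 3. Update $x_{t+1}=x_t-\gamma_ty_t$.

We call a protocol *reply-first* if each $q_{k,s}$ depends only on $y_1,\dots,y_{s-1}$.

**Theorem 3.** Under Assumptions 1 and 2, the transcript of a reply-first protocol is asymptotically $\mu_0$-GDP.

*Proof.* See Appendix A.3. ∎

**Remark 3.** The adversary still sees every message. The gain comes from withholding one message from its own honest sender. Each delay grows by at most one, so a convergence bound valid for all delays up to $\tau_{\max}$ applies with $\tau_{\max}+1$.

## 7 Evaluation

We evaluate the bounds analytically, against explicit attacks. A sequence of adjacent protocols *attains* $\mu$ if, for every $x\in(0,1)$, there are events with $P'(E)\to x$ and $P(E)\to\Gamma_\mu(x)$. No smaller limiting parameter is then valid.

### 7.1 Tightness of Both Constants

Binary randomized response maps $v\in\{-1,0,1\}$ to a sign with mean $v\tanh(\varepsilon/2)$. For this randomizer, $\theta=\tanh(\varepsilon/2)$ and $\chi=2\theta/\sqrt{1-\theta^2}$.

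**Theorem 4.** Fix the randomizer and $\zeta>0$. Let $p_k=1/K$ and $T=\lceil\zeta K^2\rceil$, so that $\mu_0\to\chi\sqrt\zeta$.

1. For binary randomized response with any $\varepsilon>0$, some protocols satisfying Assumption 1 attain
$$(1+\theta)\chi\sqrt\zeta=2e^{\varepsilon/2}\tanh(\varepsilon/2)\sqrt\zeta.$$
2. For every randomizer, protocols that ignore the model attain values arbitrarily close to $\chi\sqrt\zeta$. Hence $\mu_0$ is optimal for both fresh and reply-first protocols.

*Proof.* (1) Server 1 sends signs with mean $\theta$ under $P$ and mean $-\theta$ under $P'$. Every other server randomizes the negative of its previous message. With $y_0=0$, its density $q_{k,s}$ has mean $-\theta y_s$.

Let $U$ be the sum of the other servers' messages, and let $\Lambda=\sum_{k\ge2}y_{s_k(T+1)}$. Then
$$M:=\sum_{t:k_t\ne1}\big(y_t+\theta y_{s_{k_t}(t)}\big)=(1+\theta)U-\theta\Lambda.$$
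Given the labels, the terms of $\Lambda$ are independent and symmetric, so $\mathbb E\Lambda^2\le K$.

Given the labels, $M$ is also a martingale with bounded increments. Its conditional variance is $1-\theta^2$ at every slot except the $O_P(K)$ slots of server 1 and at most $K$ first messages. The martingale central limit theorem gives $M/\sqrt T\Rightarrow N(0,1-\theta^2)$.

The messages of server 1 sum to $\pm\theta T/K+O_P(\sqrt K)$. Therefore
$$\frac1{\sqrt T}\sum_{t=1}^Ty_t\Rightarrow N\Big(\pm\theta\sqrt\zeta,\ \frac{1-\theta}{1+\theta}\Big).$$
The variance equals $e^{-\varepsilon}$, so threshold tests attain the stated value.

(2) Let server 1 always use $q$ or always use $q'$, and let the others use $q''$. The messages are then independent and identically distributed. Put $f=(q-q')/q''$ and $v=\int(q-q')^2/q''\,d\nu$. The two means of $f(y_t)$ differ by $v/K$, and both variances tend to $v$. Since $f$ is bounded, the central limit theorem shows that threshold tests on $\sum_tf(y_t)$ attain $\sqrt{v\zeta}$. The supremum of $v$ is $\chi^2$. ∎

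**Remark 4.** The first example is an actual run of one-dimensional sign gradient descent. If the $\gamma_t$ are linearly independent over the rationals, different histories give different models. Give the other servers a polynomial loss whose derivative is $0$ at $x_1$ and $-y_s$ at each reachable $x_{s+1}$. Give server 1 the loss $x$ or $-x$.

### 7.2 Application to AUDP and MAPA

The *$\ell_2$ randomizer* takes a vector in $\mathbb R^d$ of norm at most $C$. It adds noise with Lebesgue density proportional to $\exp(-\varepsilon\|\eta\|/(2C))$.

This is the density used in the privacy proof of [1], with $C=b\Delta S/2$ and $\varepsilon=b\varepsilon_k$. Here $b$ is the batch size, $\Delta S$ is the sensitivity parameter of [1], and the budgets $\varepsilon_k$ are taken equal. Under random arrivals, AUDP satisfies Assumption 1. So does MAPA, with messages divided by $C$, provided the Cloud server rescales gradients from earlier stages to the current radius.

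This noise is known to behave like Gaussian noise in high dimension [18]. The following estimate supplies what Theorem 2 needs.

**Theorem 5.** The $\ell_2$ randomizer satisfies
$$\chi^2\le\frac{\varepsilon^2}{d}\min\Big\{e^\varepsilon,\ 1+\frac{2\varepsilon e^\varepsilon}{\sqrt d}\Big\}.$$
Let Assumptions 1 and 2 hold, with $\varepsilon$ bounded, $d\to\infty$, and $\varepsilon p\sqrt{T/d}\to\mu\in(0,\infty)$. Then the transcript is asymptotically $\mu$-GDP, and linear losses attain $\mu$.

*Proof.* See Appendix A.4. ∎

**Remark 5.** With equal speeds, each coordinate of the average of the $T$ noise vectors has standard deviation $(1+o(1))\,2C/(K\mu)$. A trusted curator would add the same amount of Gaussian noise to release the mean of $K$ such vectors with $\mu$-GDP.

### 7.3 Impact of Visible Staleness

If the staleness values are published, the adversary can group the slots by sender. Consider randomized response in which server 1 has mean $\pm\theta$ and all others send fair signs, with $T=\lceil K\ln^2K\rceil$.

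By the Chernoff and Hoeffding bounds, with probability tending to one every group has at least $T/(2K)$ slots and an empirical mean within $\theta/3$ of its expectation. The group with the largest absolute mean then reveals the secret, although $\mu_0\to0$. A learning rate that depends on staleness, as in [4], can publish these values through the step lengths.

## 8 Conclusion

With hidden independent arrivals, AFL keeps the amplification of client subsampling up to the factor $1+\tanh(\varepsilon/2)$. This factor is exact in the worst case, and replying before updating removes it. Non-exponential work times, and the best factor for each individual randomizer under the original reply order, remain open.

## Appendix A: Proof of Theorems

### A.1 Proof of Lemma 1

Let $m=\sigma\sqrt T$, let $Z$ be standard normal, and put $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. The function $\psi(x)=(x+\sqrt{x^2+\eta^2})/2$ is convex, with $x_+\le\psi(x)\le x_++\eta$ and $|\psi'''|\le\eta^{-2}$.

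For $z\in\mathbb R$, define $\psi_t(x)=\mathbb E\psi(x-z+\sigma\sqrt{T-t}\,Z)$. Let $M_t$ be the partial sums of the martingale. Expand $\psi_t$ to second order at $M_{t-1}$, once with the martingale increment and once with an independent $N(0,\sigma^2)$ increment. Since $\psi_t''\ge0$,
$$\mathbb E\psi_t(M_t)\le\mathbb E\psi_{t-1}(M_{t-1})+\sigma^2(\kappa+\sigma)/\eta^2.$$
Summing with $\eta=(\kappa+\sigma)^{1/3}$ gives $\mathbb E(M_T-z)_+\le\mathbb E(mZ-z)_++o(1)$, uniformly in $z$.

Write $H(\lambda)=P_\lambda(E)$ and choose $z=-m\Phi^{-1}(H)$. Then
$$\mathbb E[1_EM_T]\le zH+\mathbb E(M_T-z)_+\le mI(H)+o(1).$$
If $H\in\{0,1\}$, the left side is zero. Thus $H'\le\mu I(H)+\xi$ for some positive $\xi\to0$.

Set $\tilde H=(1-2\sqrt\xi)H+\sqrt\xi$. Concavity of $I$ gives
$$I(\tilde H)\ge(1-2\sqrt\xi)I(H)+2\sqrt\xi\,I(1/2).$$
Consequently $(\Phi^{-1}(\tilde H))'=\tilde H'/I(\tilde H)\le\mu+2\sqrt\xi$, and integration yields $\tilde H(1)\le\Gamma_{\mu+2\sqrt\xi}(\tilde H(0))$. The conclusion follows because $\Gamma_\mu(x)$ is uniformly continuous for $x\in[0,1]$ and bounded $\mu$. ∎

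### A.2 Proof of Lemma 2

Each $j\in\mathcal S$ tosses a coin with heads probability $c$ at time $0$ and after each of its slots. On heads it becomes *idle*, and its next message has law $\nu$. On tails its next message has density $(q_{j,s}-c)/(1-c)$. This leaves the transcript law unchanged.

The state of $\mathcal S$ now consists of the idle set and the last slots of the other members. At any fixed time, the idle indicators are independent Bernoulli($c$) variables, as one sees by conditioning on the labels. Say that *failure* occurs if the idle servers have total arrival probability below $cp_{\mathcal S}/2$ just before some slot. By the Chernoff bound and a union bound, failure has probability at most $\beta$.

A *move* of $\mathcal S$ is an arriving member together with its new coin. A move is *null* if the member was idle and tosses heads. A null move sends a sample from $\nu$ and leaves the state unchanged. Before failure, null moves have total probability at least $r_0=c^2p_{\mathcal S}/2$.

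Until failure, we can therefore generate the process as follows. Assign each slot independently to $k\notin\mathcal S$ with probability $p_k$, to a blank server with probability $r_0$, or to $\mathcal S$ with probability $p_{\mathcal S}-r_0$. At an $\mathcal S$-slot, draw a move from the normalized law that remains after removing mass $r_0$ from the null moves.

Let $\omega$ consist of the $\mathcal S$-slots, their moves, and independent uniform seeds for their messages. Its law does not depend on the data, and it determines whether failure occurs.

Given a nonfailing $\omega$, the other slots have independent labels with the reduced probabilities. Each $\mathcal S$-message is a fixed function of earlier messages, the same function for both datasets. Substituting these functions into the densities gives adjacent reduced protocols, which we pad to $T$ slots. The full transcript is a common function of the reduced one. The substitution also preserves the reply-first property.

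Writing $\Omega$ for the event of no failure, Jensen's inequality gives
$$P(E)\le\beta+\mathbb E\big[1_\Omega f(P'(E\mid\omega))\big]\le\beta+f\big(\mathbb E[1_\Omega P'(E\mid\omega)]\big)\le\beta+f(P'(E)).\qquad∎$$

### A.3 Proof of Theorems 2 and 3

All estimates below are uniform in the densities, the event $E$ and the parameter $\lambda$.

**Step 1: Reduction.** Apply Lemma 2 with $|\mathcal S|=\lceil K^{5/6}\rceil$. Since $c=K^{-o(1)}$, we have $\beta\to0$, and renormalization changes the arrival probabilities by a factor $1+o(1)$. It therefore suffices to treat reduced protocols. We keep the notation $p,p_j$ for their probabilities.

Split the blank server into three, each with probability $r$. Give the first of them and server 1 the common label $0$. Label the other two $\mathsf A$ and $\mathsf B$. Let $J$ be the set of remaining real servers. Then
$$r=K^{-1/6+o(1)},\qquad a:=\frac p{p+r}=K^{-5/6+o(1)},\qquad p_J:=\sum_{j\in J}p_j=1-o(1). \tag{2}$$

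Let $\mathcal F_t$ be generated by these labels and the messages through slot $t$. Given $\mathcal F_{t-1}$, the set $V$ of $0$-slots that belong to server 1 has posterior weight
$$\prod_{v\in V}a\,q_{1,v^-}(y_v)\prod_{\substack{v<t:\ k_v=0\\ v\notin V}}(1-a), \tag{3}$$
where $v^-$ is the preceding element of $V$, or $0$ if there is none.

Let $\bar q_t\in\mathcal Q$ be the mean of $q_{1,\max(V\cup\{0\})}$ under these weights. Define $\bar q_t'$ in the same way for the adjacent protocol, and put $D_t=\bar q_t-\bar q_t'$. These are explicit functions of the earlier messages and the earlier $0$-slots only.

Define $P_\lambda$ by keeping the law of the labels and giving $y_t$ the conditional density
$$Q_t=\begin{cases}1-a+a(\lambda\bar q_t+(1-\lambda)\bar q_t'),&k_t=0,\\ 1,&k_t\in\{\mathsf A,\mathsf B\},\\ q_{j,s_j(t)},&k_t=j\in J.\end{cases}$$
Every $Q_t$ lies in $\mathcal Q$. The transcript marginals at $\lambda=0$ and $\lambda=1$ are $P'$ and $P$. Expectations below are under $P_\lambda$.

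Using these transition densities, define
$$F_t^k(y)=P_\lambda(E\mid\mathcal F_{t-1},\,k_t=k,\,y_t=y).$$
For $j\in J$ and any bounded $\mathcal F_{t-1}$-measurable random function $f$,
$$p_j\,\mathbb E\int fF_t^j\,d\nu=\mathbb E\Big[1_E\,1_{\{k_t=j\}}\frac{f(y_t)}{Q_t(y_t)}\Big]. \tag{4}$$
Differentiating the product of the transition densities, and using $(p+r)a=p$, gives
$$\frac d{d\lambda}P_\lambda(E)=p\sum_{t=1}^T\mathbb E\int D_tF_t^0\,d\nu. \tag{5}$$

**Step 2: The label $0$ has almost no state.**

**Lemma 3.** For every history and every $y$, we have $|F_t^0(y)-F_t^{\mathsf A}(y)|\le c^{-9/2}a^{3/2}\chi$.

*Proof.* Fix $u>t$ and a history before $u$ in which $k_t=0$. Let $n$ be the number of $0$-slots strictly between $t$ and $u$.

Scan the $0$-slots before $u$ in order, and record the latest element of $V$ seen so far. Under the weights (3), this record is a Markov chain. At slot $v$, it jumps from $s$ to $v$ with odds $az/(1-a)$, where
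$$z=q_{1,s}(y_v)\,Z_v(v)/Z_v(s).$$
Here $Z_v(s)$ is the total weight of the choices at the $0$-slots in $(v,u)$ when the record after $v$ is $s$. In each term of $Z_v(s)$, at most one factor depends on $s$. Hence $c^3\le z\le c^{-3}$, and every jump probability lies in $[ac^3,ac^{-3}]$.

Relabeling slot $t$ as $\mathsf A$ has the same effect on (3) as conditioning on $t\notin V$. The event $t\in V$ has probability at most $ac^{-3}$. At each later $0$-slot, the chains conditioned on $t\in V$ and on $t\notin V$ can be made to jump together with probability at least $ac^3$, after which they agree. Thus relabeling changes the law of the final record by at most $ac^{-3}(1-ac^3)^n$ in total variation.

This holds for both datasets. So if $k_u=0$, relabeling changes $Q_u$ by at most $a^2c^{-3}(1-ac^3)^n\chi$ in $\|\cdot\|_{\mathcal Q}$. For other labels, $Q_u$ does not change.

Kullback–Leibler (KL) divergence is at most $\chi^2$ divergence. By the chain rule, the two laws of the future after $t$ have KL divergence at most
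$$\sum_{n\ge0}a^4c^{-6}\chi^2(1-ac^3)^{2n}\le a^3c^{-9}\chi^2.$$
Pinsker's inequality finishes the proof. ∎

Since $\int|D_t|\,d\nu\le\chi$, replacing $F_t^0$ by $F_t^{\mathsf A}$ in (5) causes a total error of at most
$$Tp\chi^2c^{-9/2}a^{3/2}=O\big(c^{-9/2}a^{3/2}/p\big)\le K^{-1/4+o(1)}. \tag{6}$$

**Step 3: Transfer to the other servers.** Write
$$F_t^{\mathsf A}=\sum_{j\in J}\frac{p_j}{p_J}F_t^j-\sum_{j\in J}\frac{p_j}{p_J}\big(F_t^j-F_t^{\mathsf A}\big). \tag{7}$$
Changing the label of slot $t$ from $\mathsf A$ to $j$ affects only one later density, that of the next $j$-slot $u$. On histories with $k_t=\mathsf A$, let
$$\ell_{j,t}=q_{j,t}(y_u)/q_{j,s_j(u)}(y_u),$$
with $\ell_{j,t}=1$ if there is no such $u\le T$. Then
$$F_t^j(y)=\mathbb E[1_E\,\ell_{j,t}\mid\mathcal F_{t-1},\,k_t=\mathsf A,\,y_t=y].$$
With $W_t=r^{-1}1_{\{k_t=\mathsf A\}}D_t(y_t)$, it follows that
$$\mathbb E\int D_t\big(F_t^j-F_t^{\mathsf A}\big)\,d\nu=\mathbb E\big[1_EW_t(\ell_{j,t}-1)\big].$$

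Define the $\mathcal F_{u-1}$-measurable function
$$e_{j,u}=p_j\sum_{s_j(u)<t<u}W_t\,\big(q_{j,t}-q_{j,s_j(u)}\big). \tag{8}$$
Apply (4) to the first sum in (7), and group the terms of the second sum by $u$. Together with (5) and (6), this gives
$$\frac d{d\lambda}P_\lambda(E)=\mathbb E\Big[1_E\,\frac p{p_J}\sum_{u=1}^T\sum_{j\in J}1_{\{k_u=j\}}\frac{(D_u-e_{j,u})(y_u)}{Q_u(y_u)}\Big]+o(1). \tag{9}$$

**Step 4: Averaging over the staleness.** Let $\mathcal G_{j,u}\subseteq\mathcal F_{u-1}$ be generated by the *coarse history* before $u$, in which the labels $j$ and $\mathsf B$ are identified.

An update by $j$ at slot $u$ overwrites its old model, and $\mathsf B$ has no state. Hence $F_u^j$ is $\mathcal G_{j,u}$-measurable. By (4), we may replace $e_{j,u}$ in (9) by
$$\bar e_{j,u}=\mathbb E[e_{j,u}\mid\mathcal G_{j,u}]$$
without changing the expectation.

**Lemma 4.** We can write $\bar e_{j,u}=e'_{j,u}+e''_{j,u}$, where both terms are $\mathcal F_{u-1}$-measurable with zero $\nu$-integral, and:

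- $e'_{j,u}=\vartheta(q-q')$ for some $0\le\vartheta\le\theta$ and $q,q'\in\mathcal Q$;
- $\mathbb E\|e''_{j,u}\|_{\mathcal Q}^2=o(\chi^2)$, uniformly in $j$ and $u$.

For reply-first protocols, we can take $e'_{j,u}=0$.

*Proof.* Drop the subscripts $j,u$. Put $\tau=\tau_j(u)$ and $\rho=p_j\tau/(1-p_j)$. For $n\le u-1$ we have $\Pr(\tau\ge n)=(1-p_j)^n$, so $\mathbb E\rho\le1$ and $\mathbb E\rho^3=O(1)$.

Condition on $\tau=n$. The labels of the $n$ slots in (8) are then independent, each conditioned to differ from $j$. For each such slot, given also $\mathcal F_{t-1}$,
$$\mathbb EW_t=0,\qquad \mathbb EW_t^\pm\le\frac\theta{1-p_j},\qquad \mathbb EW_t^2\le\frac{\chi^2}{r(1-p_j)}, \tag{10}$$
where $W_t^\pm$ are the positive and negative parts.

*Reply-first protocols.* Here $q_{j,t}$ is $\mathcal F_{t-1}$-measurable. Given $\tau$, the terms of (8) are therefore martingale differences in $L^2(\nu)$. By (10) and Jensen's inequality,
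$$\mathbb E\|\bar e\|_{\mathcal Q}^2\le c^{-1}\mathbb E\|e\|_{L^2(\nu)}^2\le\frac{p_j\chi^4}{cr}=o(\chi^2).$$
The last step uses (2) and $\chi^2\le c^{-3}$.

*General protocols.* Let $N=p_j\max\{\sum_tW_t^+,\sum_tW_t^-\}$, with sums over the slots in (8). In (8), each $q_{j,t}$ has coefficient $p_jW_t$, and $q_{j,s_j(u)}$ has coefficient $-p_j\sum_tW_t$. These coefficients sum to zero, and the positive ones sum to $N$. By convexity, $e$ is $N$ times a difference of two members of $\mathcal Q$. Likewise, $\bar e$ is $R=\mathbb E[N\mid\mathcal G]$ times such a difference.

Take $\vartheta=\min(R,\theta)$. It remains to show that $\mathbb E(R-\theta)_+^2\to0$.

Centering $W_t^\pm$ at the conditional means in (10) gives $N\le\theta\rho+Y$, where $Y\ge0$ and
$$\mathbb EY^2\le\frac{2p_j^2\chi^2\,\mathbb E\tau}{r(1-p_j)}\le\frac{2p_j\chi^2}{r}\to0.$$
Hence $(R-\theta)_+\le|X|+\mathbb E[Y\mid\mathcal G]$, where $X=\mathbb E[\rho\mid\mathcal G]-\mathbb E\rho$.

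To bound $X$, compare the law of the coarse history given $\tau\ge n$ with its unconditional law. They agree before the last $n$ slots. In each of those slots, given the coarse past, the merged label together with message $y$ has unconditional density $r+p_j\hat q(y)$, where $\hat q\in\mathcal Q$ is a posterior mean. Given $\tau\ge n$, this density becomes $r/(1-p_j)$, and the densities for all other labels are divided by $1-p_j$. The KL divergence contributed by one slot is therefore
$$-\ln(1-p_j)-\frac r{1-p_j}\int\ln\Big(1+\frac{p_j\hat q}r\Big)d\nu\ \le\ \frac{p_j^2\int\hat q^2\,d\nu}{2r(1-p_j)}\ \le\ \frac{p_j^2}{cr}.$$
Here we used $-\ln(1-x)\le x/(1-x)$, $\ln(1+x)\ge x-x^2/2$, and $p_j\le1/2$.

Bayes' rule and Pinsker's inequality now give
$$\mathbb E\big|\Pr(\tau\ge n\mid\mathcal G)-\Pr(\tau\ge n)\big|\le(1-p_j)^n\,p_j\sqrt{2n/(cr)}.$$
Since $\sum_n(1-p_j)^n\sqrt n=O(p_j^{-3/2})$, summing over $n$ yields $\mathbb E|X|=O(\sqrt{p_j/(cr)})\to0$. Finally, $\mathbb EX^2\le(\mathbb E|X|\cdot\mathbb E|X|^3)^{1/2}\to0$. ∎

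**Step 5: The martingale bound.** Substitute $e'+e''$ for $e$ in (9). The terms containing $e''$ form a martingale, because each $e''_{j,u}$ has zero integral. Its second moment is at most
$$\frac{Tp^2}{p_J}\max_{j,u}\mathbb E\|e''_{j,u}\|_{\mathcal Q}^2=o(1),$$
so its contribution to (9) is $o(1)$.

The remaining terms are
$$X_u=\frac p{p_J}\sum_{j\in J}1_{\{k_u=j\}}\frac{(D_u-e'_{j,u})(y_u)}{Q_u(y_u)}.$$
They are martingale differences with
$$|X_u|\le\frac{2p}{c^2p_J}\to0,\qquad \mathbb E[X_u^2\mid\mathcal F_{u-1}]\le\sigma^2:=\frac{p^2(1+\theta)^2\chi^2}{p_J}\to0.$$
Since $\sigma\sqrt T=(1+\theta)\mu_0+o(1)$, Lemma 1 proves Theorem 2. For reply-first protocols $e'=0$, so the factor $1+\theta$ is absent. This proves Theorem 3. ∎

### A.4 Proof of Theorem 5

Let $f_m$ be the Lebesgue density of the output on input $m$. The function $(x,z)\mapsto x^2/z$ is jointly convex, so it suffices to consider three deterministic inputs $m,m',m''$.

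Put $m_s=m'+s(m-m')$ and $U=(y-m_s)/\|y-m_s\|$. Almost everywhere,
$$\partial_sf_{m_s}=\frac\varepsilon{2C}\langle m-m',U\rangle f_{m_s}.$$
Let $v$ be the unit vector along $m-m'$, and let $L=f_{m_s}/f_{m''}\le e^\varepsilon$. By Cauchy–Schwarz in $s$,
$$\int\frac{(f_m-f_{m'})^2}{f_{m''}}\le\varepsilon^2\sup_{0\le s\le1}\mathbb E_{m_s}\big[\langle v,U\rangle^2L\big].$$

Under $f_{m_s}$, the vector $U$ is uniform on the sphere. Thus $\mathbb E\langle v,U\rangle^2=1/d$ and $\mathbb E\langle v,U\rangle^4\le3/d^2$. The first identity gives $\chi^2\le e^\varepsilon\varepsilon^2/d$. It follows that
$$\mathbb E_{m_s}(L-1)^2\le e^\varepsilon\chi^2\le e^{2\varepsilon}\varepsilon^2/d.$$
Writing $L=1+(L-1)$ and applying Cauchy–Schwarz gives the second bound on $\chi^2$.

For bounded $\varepsilon$ and $d\to\infty$, we have $\theta\le\chi/2\to0$. So $(1+\theta)\mu_0\le\mu+o(1)$, and Theorem 2 gives the privacy guarantee.

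For tightness, let server 1 have constant gradient $Cv$ or $-Cv$, with $v$ a unit vector, and let all other gradients be zero. The norm of the noise has a Gamma distribution with shape $d$ and scale $2C/\varepsilon$. Hence $\langle v,\eta\rangle$ has variance $(d+1)(2C/\varepsilon)^2$, and its standardized fourth moment is bounded uniformly in $d$.

The statistic $\sum_t\langle v,y_t\rangle$ is the sum of $T$ such independent noises and a term $\pm CpT+O_P(C\sqrt{pT})$. The fluctuation of the latter term is negligible relative to the noise. By Lyapunov's central limit theorem, threshold tests attain
$$\lim\frac{2CpT}{(2C/\varepsilon)\sqrt{(d+1)T}}=\mu.\qquad∎$$
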